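# Nonnegative Step Sizes and Inertia Cannot Force Strong Convergence for Split Equality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
We construct a single split equality problem, with a unique solution, in a separable infinite-dimensional Hilbert space. If the starting point lies outside a fixed σ-compact set, then every bounded sequence that moves against nonnegative combinations of its present and past residuals stays at a positive distance from the solution. The coefficients may depend on the problem in any way, so the result covers all nonnegative step sizes and inertial parameters at once. For gradient methods of this type on a related split feasibility problem, boundedness is not needed and the exceptional starting points form exactly one half-line. A second construction treats the relaxed (subgradient) algorithm and gradient descent on a smooth convex function, both without inertia. It excludes step sizes of either sign for every starting point outside an orthant.

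**Keywords** Hilbert space · Split equality problem · Strong convergence · Inertial algorithm · Self-adaptive step size

**Mathematics Subject Classification (2010)** 47H09 · 47J25 · 65K10 · 90C25

## 1 Introduction

Consider real Hilbert spaces $H_1$, $H_2$, $H$, nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H$, $B:H_2\to H$. The *split equality problem* (SEP) of Moudafi [17] reads:

$$\text{Find } v\in C,\ w\in Q \text{ with } Av=Bw.$$

It is the simplest case of the systems studied by Tuyen [21], so a negative result for the SEP also applies to these systems.

Ha and Tuyen [13] solve such systems by unconstrained minimization. For the SEP their objective is

$$U(x)=\tfrac12\big(\|Av-Bw\|^2+\|v-P_Cv\|^2+\|w-P_Qw\|^2\big),\qquad x=(v,w),$$

and their first algorithm is

$$x_{n+1}=x_n-\gamma_n\nabla U(x_n),\qquad \gamma_n=\frac{2\rho_nU(x_n)}{\|\nabla U(x_n)\|^2+\zeta_n}. \tag{1.1}$$

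Here $\{\rho_n\}$ lies in a compact subset of $(0,2)$ and $\{\zeta_n\}$ is positive and bounded. When a solution exists, they prove weak convergence to a solution. To obtain strong convergence, they add an anchor term:

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(x_n-\gamma_n\nabla U(x_n)\big), \tag{1.2}$$

where $h$ is a contraction, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

This pattern is common in the subject. The basic method converges weakly, and strong convergence is obtained by a viscosity, Halpern or hybrid modification (see, e.g., [4, 22]). One would like to know whether the modification is needed, or whether better parameters would be enough. Long steps [1] and inertia [9, 18, 19] do improve the convergence of function values. Moreover, the inertial method FISTA converges strongly for affinely constrained convex quadratic problems [3].

Several particular methods are known to converge only weakly. Examples exist for averaged iterations [11], the gradient flow [2], the proximal point algorithm [12], alternating and averaged projections [6, 14, 16], the CQ algorithm [23] and the Douglas–Rachford algorithm [10]. Very recent examples concern Cesàro means [7, 8]. These constructions follow the orbit of a given method from a specially chosen point. They leave open the possibility that another step size or inertial rule succeeds.

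In this paper we exclude all nonnegative rules with one example. The class of methods is the following.

**Definition 1.1** A sequence $\{v_n\}\subset H_1$ is *forward for the SEP* if

$$v_n-v_{n+1}\in\operatorname{cone}\{r_0,\dots,r_n\}+A^*(H)\qquad\text{for all } n\ge0.$$

Here $r_m=v_m-P_Cv_m$. When $C=\{c\le0\}$ for a given convex function $c$, the vector $r_m$ may instead be a subgradient of $c$ at $v_m$. A sequence $\{z_n\}$ is *forward for a differentiable function* $f$ if

$$z_n-z_{n+1}\in\operatorname{cone}\{\nabla f(z_0),\dots,\nabla f(z_n)\}\qquad\text{for all } n\ge0.$$

The symbol cone denotes the set of finite nonnegative combinations. The coefficients may be arbitrarily large, random, or chosen with knowledge of the solution. Fejér monotonicity is not required, and no condition is placed on the second variable $w_n$. Algorithm (1.1), its inertial versions and the usual projection methods all generate forward sequences, once their intermediate points are listed (see Section 4).

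For each $\varepsilon\in(0,1)$ we prove the following results in separable infinite-dimensional spaces. In each of them the unique solution is $0$.

1. There are an SEP and a σ-compact set $E$ such that every bounded forward sequence starting outside $E$ satisfies $\inf_n\|v_n\|>0$ (Theorem 3.1).
2. There are a split feasibility problem and a half-line $N_1$ such that every forward sequence for the proximity function satisfies $\|z_n\|\ge(1-\varepsilon)\,d(z_0,N_1)$ for all $n$ (Theorem 3.2). A similar bound holds for a system of linear inequalities with a compact matrix (Theorem 3.3).
3. There are a Lipschitz convex function and a smooth convex function on $\ell^2$ for which the subgradient method, respectively the gradient method, satisfies $\|z_n\|\ge(1-\varepsilon)\|z_0^+\|$ for all *real* step sizes (Theorem 5.1).

As far as we know, no earlier example is uniform over the step sizes, the inertial parameters and the starting points in this way. We claim no priority for the failure of any single method. The sign condition in Definition 1.1 cannot be dropped (Remark 4.1). Variable metric methods, and methods that project an unbounded sequence of intermediate points, are in general not covered.

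We borrow two ideas. The first, used by Hundal [14], is that a slowly turning constraint changes the norm only to second order. The second is Baillon's chain of planar functions with rapidly decreasing weights [2]. The new ingredient is a quantity that almost never decreases, whatever the method does: the distance from the iterate to the cone spanned by the normals met so far.

Section 2 collects the tools, and Section 3 contains the main theorems. They are applied to concrete algorithms in Section 4. Relaxed algorithms with step sizes of either sign are treated in Section 5.

## 2 Preliminaries

We write $d(x,S)$ for the distance from $x$ to a set $S$, and $t^+=\max\{t,0\}$. In $\ell^2$ the positive part is taken coordinatewise. We refer to [5] for standard facts of convex analysis. Throughout, $X$ is a separable infinite-dimensional real Hilbert space and $\varepsilon\in(0,1)$ is fixed.

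**Lemma 2.1** *Let $N\subseteq X$ be a convex cone containing $0$. Then:*

(i) *$d(\cdot,N)$ is continuous, subadditive and positively homogeneous, and $d(x,N)\le\|x\|$;*

(ii) *$d(x-s,N)\ge d(x,N)$ for all $s\in N$;*

(iii) *if $y\ne0$ and $\langle s,y\rangle\le0$ for all $s\in N$, then $d(x,N)\ge\langle x,y\rangle/\|y\|$.*

*Proof* Parts (i) and (ii) follow from $N+N=N$ and $tN=N$ for $t>0$. For (iii), note that $\|x-s\|\,\|y\|\ge\langle x-s,y\rangle\ge\langle x,y\rangle$ for all $s\in N$. □

**Lemma 2.2** *Let $\psi:X\to\mathbb R$ be continuous and convex, and let $C$ be its epigraph. For each $v=(\xi,t)\in X\times\mathbb R$ there are $z\in X$, $u\in\partial\psi(z)$ and $0\le\lambda\le(\psi(z)-t)^+$ such that*

$$v-P_Cv=\lambda(u,-1),\qquad \xi=z+\lambda u.$$

*Proof* Write $P_Cv=(z,\tau)$ and $\lambda=\tau-t$. Then $\langle\xi-z,y-z\rangle\le\lambda(s-\tau)$ for all $(y,s)\in C$. Letting $s\to\infty$ gives $\lambda\ge0$. If $\lambda=0$, then $\xi=z$ and any $u\in\partial\psi(z)$ will do. If $\lambda>0$, the choice $(y,s)=(z,\psi(z))$ gives $\tau=\psi(z)$, and then $u=(\xi-z)/\lambda\in\partial\psi(z)$. □

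**Lemma 2.3** *Let $g_j:X\to\mathbb R$ be convex and $L_j$-Lipschitz, with $g_j(0)=0$ and $L_j\to0$. Then $g=\sup_jg_j$ is nonnegative. If $g(z)>0$, then $I(z)=\{j:g_j(z)=g(z)\}$ is finite and nonempty. If moreover $g_j$ is differentiable at $z$ for all $j\in I(z)$, then $\partial g(z)=\operatorname{conv}\{\nabla g_j(z):j\in I(z)\}$.*

*Proof* The functions $g_j$ tend to $0$ uniformly on bounded sets. Hence $g\ge0$, and near a point where $g>0$ the function $g$ is a maximum of finitely many $g_j$. The formula is the subdifferential rule for a finite maximum. □

**Lemma 2.4** *Let $N_1,N_2,\dots$ be nonempty subsets of finite-dimensional subspaces of $X$, and let $0<\varepsilon_T\to0$. Then the set $\{z:\sup_Td(z,N_T)/\varepsilon_T<\infty\}$ is σ-compact, and hence of the first Baire category.*

*Proof* For each $m\in\mathbb N$, the set of $z$ with $\|z\|\le m$ and $d(z,N_T)\le m\varepsilon_T$ for all $T$ is closed and totally bounded. Compact subsets of $X$ are nowhere dense. □

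## 3 Main Results

We first build a sequence of normals that turns slowly and comes arbitrarily close to every direction.

**Lemma 3.1** *There are vectors $a_j,p_j\in X$ and numbers $\delta_j>0$ $(j\ge1)$, with $\delta_1=1$ and $\delta_{j+1}\le\delta_j/2$, such that:*

(i) *$\|a_j\|\le\|a_1\|\le1$, and for each $z\ne0$ there is $j$ with $\langle a_j,z\rangle>0$;*

(ii) *$\langle a_i,p_j\rangle=1$ whenever $i\le j$;*

(iii) *the numbers*

$$\nu_j=\|a_j-a_{j-1}\|+\frac{\delta_j}{\delta_{j-1}},\qquad \theta_j=\nu_j\|p_j\|,\qquad \kappa_j=\frac{2\delta_j\|p_j\|}{\delta_{j-1}}\qquad(j\ge2)$$

*satisfy $\theta_j\le1/2$ and*

$$\varepsilon_T:=\sum_{j>T}\big(\delta_j+2\nu_j+\theta_j^2+2\kappa_j\big)\le\varepsilon\qquad(T\ge1).$$

*Proof* Finite-dimensional subspaces of $X$ are nowhere dense. We can therefore choose a linearly independent sequence $\{b_k\}_{k\ge1}$ with $\|b_k\|=2^{-k-4}\varepsilon$ whose directions are dense in the unit sphere. By linear independence, there is $\bar p_k$ with $\langle b_i,\bar p_k\rangle=1$ for all $i\le k+1$.

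Divide the segment $[b_k,b_{k+1}]$ into $m_k$ equal parts, where $\|\bar p_k\|^2/m_k\le2^{-k-4}\varepsilon$. Let $a_1=b_1,a_2,a_3,\dots$ be all the division points in order, endpoints included. Put $p_1=\bar p_1$, and put $p_j=\bar p_k$ if $a_j\in(b_k,b_{k+1}]$. Then (i) and (ii) hold, $\|p_j\|\ge1$, and

$$\sum_{j\ge2}\|a_j-a_{j-1}\|\le\frac{3\varepsilon}{32},\qquad \sum_{j\ge2}\|p_j\|^2\|a_j-a_{j-1}\|^2\le\sum_{k\ge1}\frac{\|\bar p_k\|^2}{m_k}\le\frac{\varepsilon}{16}.$$

Set $\delta_1=1$ and $\delta_j=2^{-j-4}\varepsilon\,\delta_{j-1}/\|p_j\|$. Summing over $j\ge2$, we obtain

$$\sum\delta_j\le\frac\varepsilon{32},\qquad \sum\nu_j\le\frac\varepsilon8,\qquad \sum\theta_j^2\le\frac{3\varepsilon}{16},\qquad \sum\kappa_j=\frac\varepsilon{16}.$$

This gives (iii). □

We now define

$$N_T=\operatorname{cone}\{a_1,\dots,a_T\},\qquad \psi(z)=\sup_{j\ge1}\delta_j\langle a_j,z\rangle .$$

For $z\ne0$ we have $0<\psi(z)\le\|z\|$. Let $J(z)$ be the largest index at which the supremum is attained. By Lemma 2.3,

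$$\partial\psi(z)\subseteq\operatorname{conv}\{\delta_ja_j:j\le J(z)\}\subseteq N_{J(z)}\qquad(z\ne0). \tag{3.1}$$

The function $\psi$ is the support function of $\overline{\operatorname{conv}}\{\delta_ja_j:j\ge1\}$, so all its subgradients lie in this set. Since $d(\cdot,N_T)$ is convex and continuous,

$$d(u,N_T)\le\delta_{T+1}\qquad\text{for all } z\in X,\ u\in\partial\psi(z),\ T\ge1. \tag{3.2}$$

The next lemma says that a normal becomes available only at points where it can hardly reduce the norm.

**Lemma 3.2** *Let $z\ne0$, $J=J(z)\ge2$, $u\in\partial\psi(z)$ and $\lambda\ge0$. Then*

$$d(z+\lambda u,N_J)\ge(1-\theta_J^2)\|z\|-2\lambda\nu_J .$$

*Proof* For $i<J$ we have $\delta_i\langle a_i,z\rangle\le\psi(z)\le\delta_J\|z\|$, and so $\langle a_i,z\rangle\le(\delta_J/\delta_{J-1})\|z\|$. Also $\langle a_J,z\rangle\le\langle a_{J-1},z\rangle+\|a_J-a_{J-1}\|\,\|z\|$. Thus $\langle a_i,z\rangle\le\nu_J\|z\|$ for all $i\le J$. By Lemma 3.1 (ii), the vector

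$$y=z-\nu_J\|z\|\,p_J$$

satisfies $\langle s,y\rangle\le0$ for all $s\in N_J$.

Since $\|z-y\|=\theta_J\|z\|$, we have $\|y\|\ge\|z\|/2$ and

$$2\langle z,y\rangle=(1-\theta_J^2)\|z\|^2+\|y\|^2\ge2(1-\theta_J^2)\|z\|\,\|y\|.$$

Next, $\langle u,z\rangle\ge\psi(z)-\psi(0)\ge0$, and $\langle u,p_J\rangle\le1$ by (3.1). Hence $\langle u,y\rangle\ge-\nu_J\|z\|\ge-2\nu_J\|y\|$. It remains to apply Lemma 2.1 (iii) to $x=z+\lambda u$. □

Our split equality problem has the data

$$H_1=X\times\mathbb R,\quad H_2=H=\mathbb R,\quad C=\{c\le0\},\quad Q=\{0\},\quad A(\xi,t)=t,\quad Bw=w, \tag{3.3}$$

where $c(\xi,t)=\psi(\xi)-t$. The set $C$ is the epigraph of $\psi$, a closed convex cone. Since $\psi$ vanishes only at $0$, the unique solution is $(v,w)=(0,0)$. By Lemma 2.4, the sets

$$E_0=\Big\{\xi\in X:\sup_{T\ge1}\frac{d(\xi,N_T)}{\varepsilon_T}<\infty\Big\},\qquad E=E_0\times\mathbb R$$

are σ-compact.

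**Theorem 3.1** *Let $v_n=(\xi_n,t_n)$ be a forward sequence for Problem (3.3), and suppose that $M:=\sup_n(-t_n)^+<\infty$. Then*

$$\|\xi_n\|\ge(1-\varepsilon_T)\,d(\xi_0,N_T)-\varepsilon_TM\qquad\text{for all } n\ge0,\ T\ge1. \tag{3.4}$$

*Consequently, $\inf_n\|\xi_n\|>0$ if $v_0\notin E$. In particular, no forward sequence starting outside $E$ converges strongly to $0$.*

*Proof* Fix $T$ and put $D=d(\xi_0,N_T)+M$. The right-hand side of (3.4) equals $(1-\varepsilon_T)D-M$, and we may assume that it is positive.

**Claim 1** There are $z_n\in X$, $u_n\in\partial\psi(z_n)$ and $0\le\lambda_n\le\|z_n\|+M$ such that

$$\xi_n=z_n+\lambda_nu_n,\qquad \xi_n-\xi_{n+1}\in\operatorname{cone}\{u_0,\dots,u_n\}.$$

If $r_n=v_n-P_Cv_n$, take $z_n,u_n,\lambda_n$ from Lemma 2.2 and use $\psi(z_n)\le\|z_n\|$. If $r_n=(u_n,-1)\in\partial c(v_n)$, take $z_n=\xi_n$ and $\lambda_n=0$. In both cases the $X$-component of $r_n$ is a nonnegative multiple of $u_n$. Since $A^*(H)=\{0\}\times\mathbb R$, the claim follows.

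**Claim 2** There are integers $T=T_0\le T_1\le\cdots$ such that $u_0,\dots,u_{n-1}\in N_{T_n}$ and

$$d(\xi_n,N_{T_n})+M\ge(1-\varepsilon_T+\varepsilon_{T_n})D. \tag{3.5}$$

This is clear for $n=0$. Assume it for some $n$, and write $S=T_n$. By Lemma 2.1 (i), Claim 1 and (3.2),

$$d(\xi_n,N_S)+M\le\|z_n\|+\lambda_n\delta_{S+1}+M\le(1+\delta_{S+1})(\|z_n\|+M).$$

Therefore

$$\|z_n\|+M\ge(1-\varepsilon_T+\varepsilon_S-\delta_{S+1})D\ge(1-\varepsilon_T)D>M. \tag{3.6}$$

In particular $z_n\ne0$. Put $T_{n+1}=\max\{S,J(z_n)\}$. Then $u_n\in N_{T_{n+1}}$ by (3.1).

We check that

$$d(\xi_n,N_{T_{n+1}})+M\ge(1-\varepsilon_T+\varepsilon_{T_{n+1}})D. \tag{3.7}$$

If $T_{n+1}=S$, this is (3.5). Otherwise $T_{n+1}=J:=J(z_n)>S$. Lemma 3.2, the bound on $\lambda_n$ and (3.6) then give

$$\begin{aligned}
d(\xi_n,N_J)+M&\ge(1-\theta_J^2-2\nu_J)(\|z_n\|+M)\\
&\ge(1-\varepsilon_T+\varepsilon_S-\delta_{S+1}-\theta_J^2-2\nu_J)D .
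\end{aligned}$$

Since $\varepsilon_S-\varepsilon_J\ge\delta_{S+1}+\theta_J^2+2\nu_J$, we obtain (3.7).

Finally, $\xi_n-\xi_{n+1}\in N_{T_{n+1}}$ by Claim 1. By Lemma 2.1 (ii), we may replace $\xi_n$ by $\xi_{n+1}$ in (3.7). This proves the claim.

**Claim 3** The conclusions of the theorem hold.

Inequality (3.4) follows from (3.5) and $\|\xi_n\|\ge d(\xi_n,N_{T_n})$. If $\xi_0\notin E_0$, there is $T$ with $(1-\varepsilon)d(\xi_0,N_T)>\varepsilon_TM$, so the right-hand side of (3.4) is positive. A strongly convergent sequence has $M<\infty$, which gives the last assertion. □

We next consider the split feasibility problem of finding $z\in X$ with $Lz\in C$, where $Lz=(z,0)$ and $C$ is as in (3.3). Its proximity function is

$$f(z)=\tfrac12\|Lz-P_CLz\|^2,\qquad \nabla f(z)=L^*(Lz-P_CLz). \tag{3.8}$$

The function $f$ is convex, its gradient is 1-Lipschitz and positively homogeneous, and its only minimizer is $0$.

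**Theorem 3.2** *Every forward sequence $\{z_n\}$ for $f$, bounded or not, satisfies*

$$\|z_n\|\ge(1-\varepsilon)\,d(z_0,N_1)\qquad\text{for all } n\ge0.$$

*Some forward sequence starting at $z_0$ converges strongly to $0$ if and only if $z_0$ lies on the half-line $N_1$.*

*Proof* The sequence $\{Lz_n\}$ is forward for Problem (3.3), with $M=0$. The inequality is (3.4) for $T=1$, and it gives the "only if" part.

For the converse, let $y$ be a positive multiple of $a_1$. By Lemma 3.1 (i), $\psi(y)=\langle a_1,y\rangle$, so $a_1\in\partial\psi(y)$. Hence the point $(y+\psi(y)a_1,0)$ projects onto $(y,\psi(y))$, and $\nabla f(y+\psi(y)a_1)=\psi(y)a_1$. By homogeneity, $\nabla f(z_0)$ is a positive multiple of $z_0$ for every nonzero $z_0\in N_1$. One gradient step therefore reaches $0$. □

The same behavior occurs for the simplest infinite-dimensional cone, the nonpositive orthant of $\ell^2$. Define the Hilbert–Schmidt operator $G:X\to\ell^2$ by $Gz=(\delta_j\langle a_j,z\rangle)_{j\ge1}$. The system $Gz\le0$ has only the solution $0$, and its proximity function is

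$$g(z)=\tfrac12\|(Gz)^+\|^2,\qquad \nabla g(z)=\sum_{j\ge1}\delta_j^2\langle a_j,z\rangle^+a_j .$$

**Theorem 3.3** *Every forward sequence $\{z_n\}$ for $g$, bounded or not, satisfies*

$$\|z_n\|\ge d(z_0,N_T)-\varepsilon_T\|z_0\|\qquad\text{for all } n\ge0,\ T\ge1. \tag{3.9}$$

*In particular, $\inf_n\|z_n\|>0$ if $z_0\notin E_0$, and $\|z_n\|\ge(1-\varepsilon)\|z_0\|$ for all $n$ if $\langle a_1,z_0\rangle\le0$.*

*Proof* For $S\ge1$, let $\widehat N_S$ be the set of vectors $\sum_jc_ja_j$ with

$$c_j\ge0,\qquad \sum_{j>S}c_j\le\frac{2\delta_{S+1}}{\delta_S}\sum_{j\le S}c_j .$$

This set is a convex cone.

**Claim 1** If $z=0$ or $J(z)\le S$, then $\nabla g(z)\in\widehat N_S$.

Let $z\ne0$. The coefficients $c_j=\delta_j^2\langle a_j,z\rangle^+$ satisfy $c_j\le\delta_j\psi(z)$, with equality for $j=J(z)$. Hence $\sum_{j>S}c_j\le2\delta_{S+1}\psi(z)$ and $\sum_{j\le S}c_j\ge\delta_S\psi(z)$.

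**Claim 2** If $y-y'\in\widehat N_S$, then $\|y'\|\ge d(y,N_S)-2\kappa_{S+1}\|y\|$.

Put $\kappa=\kappa_{S+1}$ and write $y-y'=s+e$, where $s=\sum_{j\le S}c_ja_j\in N_S$. Since $\sum_{j\le S}c_j=\langle s,p_{S+1}\rangle$, we have $\|e\|\le\kappa\|s\|$. It follows that $(1-\kappa)\|e\|\le\kappa(\|y\|+\|y'\|)$. Combining this with $\|y'\|\ge d(y,N_S)-\|e\|$ gives

$$\|y'\|\ge(1-\kappa)d(y,N_S)-\kappa\|y\|\ge d(y,N_S)-2\kappa\|y\|.$$

**Claim 3** Inequality (3.9) holds.

Put $n_0=0$ and $T_0=T$. Given $n_k$ and $T_k$, let $n_{k+1}$ be the least $n\ge n_k$ with $z_n\ne0$ and $J(z_n)>T_k$, and put $T_{k+1}=J(z_{n_{k+1}})$. If there is no such $n$, put $n_{k+1}=\infty$ and stop.

For every integer $n$ with $n_k\le n\le n_{k+1}$, Claim 1 gives $z_{n_k}-z_n\in\widehat N_{T_k}$. For $k=0$, Claim 2 yields

$$\|z_n\|\ge\Delta:=d(z_0,N_T)-2\kappa_{T+1}\|z_0\|.$$

For $k\ge1$, Claim 2 and Lemma 3.2 with $\lambda=0$ yield

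$$\|z_n\|\ge(1-\theta_{T_k}^2-2\kappa_{T_k+1})\|z_{n_k}\|.$$

We may assume $\Delta>0$, since otherwise (3.9) is trivial. As $\Delta\le\|z_0\|$ and the $T_k$ increase strictly, every $n$ satisfies

$$\|z_n\|\ge\Delta-\|z_0\|\sum_{k\ge1}(\theta_{T_k}^2+2\kappa_{T_k+1})\ge d(z_0,N_T)-\varepsilon_T\|z_0\|.$$

The last two assertions follow from the definition of $E_0$ and from the equality $d(z_0,N_1)=\|z_0\|$ for $\langle a_1,z_0\rangle\le0$. □

**Remark 3.1** A source condition does not help forward methods. Take $z_0=a_j$ with $\langle a_1,a_j\rangle\le0$. Then $z_0=G^*y$ for some $y\ge0$ with one nonzero coordinate. The minimizer $z_\alpha$ of $g+\frac\alpha2\|\cdot-z_0\|^2$ satisfies

$$g(z_\alpha)+\tfrac\alpha2\|z_\alpha\|^2\le\alpha\langle y,Gz_\alpha\rangle\le g(z_\alpha)+\tfrac{\alpha^2}2\|y\|^2 .$$

So Tikhonov regularization has error at most $\sqrt\alpha\,\|y\|$, while no forward sequence reduces the initial error by more than the fraction $\varepsilon$.

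## 4 Corollaries

We begin with the general inertial gradient method for a differentiable function $F$. Starting from $x_{-1}=x_0$, it computes

$$y_n=x_n+\sigma_n(x_n-x_{n-1}),\qquad x_{n+1}=x_n+\beta_n(x_n-x_{n-1})-\gamma_n\nabla F(y_n), \tag{4.1}$$

where $\gamma_n\ge0$ and $0\le\sigma_n\le\beta_n$ are arbitrary. This form contains (1.1), gradient steps with the self-adaptive rule of López et al. [15], the heavy ball method [19] and Nesterov's method [18]. It also contains conjugate gradient methods with nonnegative coefficients, and it allows line searches and restarts of the inertia.

**Corollary 4.1** *Let $\{x_n\}$ be generated by (4.1).*

(i) *If $F$ is the function $f$ in (3.8), then $\|x_n\|\ge(1-\varepsilon)d(x_0,N_1)$ for all $n$.*

(ii) *If $F$ is the function $U$ of Problem (3.3), $\sup_n\sigma_n<\infty$ and $x_0=(v_0,w_0)$ with $v_0\notin E$, then $\{x_n\}$ does not converge strongly to the solution.*

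*Proof* By induction, $x_{n-1}-x_n\in\operatorname{cone}\{\nabla F(y_m):m<n\}$. Moreover,

$$x_n-y_n=\sigma_n(x_{n-1}-x_n),\qquad y_n-x_{n+1}=(\beta_n-\sigma_n)(x_{n-1}-x_n)+\gamma_n\nabla F(y_n).$$

So $x_0,y_0,x_1,y_1,\dots$ is forward for $F$, and (i) follows from Theorem 3.2.

The $H_1$-component of $\nabla U(v,w)$ lies in $v-P_Cv+A^*(H)$. In case (ii), the $H_1$-components of the above sequence are therefore forward for Problem (3.3). If $x_n\to0$, then also $y_n\to0$, which contradicts Theorem 3.1. □

Projection methods can be written, with $v_{-1}=v_0$, as

$$y_n=v_n+\beta_n(v_n-v_{n-1})-A^*s_n,\qquad v_{n+1}=y_n+\rho_n(P_Cy_n-y_n)-A^*s_n', \tag{4.2}$$

where $\beta_n,\rho_n\ge0$ and $s_n,s_n'\in H$ are arbitrary. The alternating CQ algorithm [17] has $s_n=\gamma_n(Av_n-Bw_n)$. On Problem (3.3), FISTA [9] for minimizing $\frac12\|Av\|^2$ over $C$, with step size $1/\|A\|^2=1$, has $s_n=A(v_n+\beta_n(v_n-v_{n-1}))$. The Douglas–Rachford algorithm for $C$ and $\ker A$ has $\beta_n=s_n=0$, $\rho_n=1$ and $s_n'=A(2P_Cv_n-v_n)$.

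**Corollary 4.2** *Apply (4.2) to Problem (3.3), and write $v_n=(\xi_n,t_n)$.*

(i) *If $\{y_n\}$ is bounded and $v_0\notin E$, then $\inf_n\|\xi_n\|>0$.*

(ii) *If $Ay_n\ge0$ for all $n$, as is the case for FISTA, then $\|\xi_n\|\ge(1-\varepsilon)d(\xi_0,N_1)$ for all $n$.*

*Proof* As in the previous proof, the sequence $(\xi_0,0),y_0,(\xi_1,0),y_1,\dots$ is forward for Problem (3.3). Apply Theorem 3.1 with $M=\sup_n(-Ay_n)^+$. □

We turn to anchored methods. Part (i) below gives the exact condition on the weights in (1.2) when the contraction is a multiple of the identity. Part (ii) says that on $f$ an anchored inertial method is no faster, up to a constant, than it would be with all gradients deleted.

**Corollary 4.3** (i) *Apply (1.2) to Problem (3.3), with $\gamma_n$ as in (1.1), $h(x)=qx$, $q\in[0,1)$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $v_0\notin E$. Then $\{x_n\}$ converges strongly to the solution if and only if $\sum_n\alpha_n=\infty$.*

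(ii) *Let $\beta_n,\gamma_n\ge0$, $\tau_n\in\mathbb R$, $z_{-1}=z_0$, $\phi_{-1}=\phi_0=1$ and*

$$z_{n+1}=\tau_nz_n+\beta_n(z_n-z_{n-1})-\gamma_n\nabla f(z_n),\qquad \phi_{n+1}=\tau_n\phi_n+\beta_n(\phi_n-\phi_{n-1}).$$

*If all $\phi_n$ are positive, then $\|z_n\|\ge(1-\varepsilon)\,\phi_n\,d(z_0,N_1)$ for all $n$.*

*Proof* (i) Sufficiency is [13, Theorem 3.2], recalled in the Introduction. For necessity, put $\pi_n=\prod_{m<n}(1-(1-q)\alpha_m)$. Since $\nabla U$ is positively homogeneous, $\{x_n/\pi_n\}$ has the form (4.1) with $\sigma_n=\beta_n=0$. If $\sum_n\alpha_n<\infty$, then $\inf_n\pi_n>0$, and Corollary 4.1 (ii) shows that $x_n\not\to0$.

(ii) The vectors $W_n=\phi_{n+1}z_n-\phi_nz_{n+1}$ satisfy $W_{-1}=0$ and $W_n=\beta_nW_{n-1}+\phi_n\gamma_n\nabla f(z_n)$. Also

$$\frac{z_n}{\phi_n}-\frac{z_{n+1}}{\phi_{n+1}}=\frac{W_n}{\phi_n\phi_{n+1}}.$$

By homogeneity, $\{z_n/\phi_n\}$ is forward for $f$, and Theorem 3.2 applies. □

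**Remark 4.1** One coefficient of the opposite sign in each step is enough for strong convergence. Halpern's iteration

$$z_{n+1}=\frac{1}{n+2}z_0+\frac{n+1}{n+2}\big(z_n-\nabla f(z_n)\big)$$

converges strongly to the minimizer by Wittmann's theorem [22], because $I-\nabla f$ is nonexpansive. Eliminating $z_0$ (cf. [20]) gives

$$z_{n+1}=z_n+\frac n{n+2}(z_n-z_{n-1})-\frac{n+1}{n+2}\nabla f(z_n)+\frac n{n+2}\nabla f(z_{n-1}).$$

This differs from (4.1) only by the last term, which takes back part of an earlier gradient.

## 5 Relaxed Iterative Algorithms

When $C=\{c\le0\}$, the relaxed algorithm [13, Algorithm 5] replaces $v_n-P_Cv_n$ by a multiple of a subgradient of $c$ at $v_n$. For nonnegative step sizes it is covered by Theorem 3.1. In view of Remark 4.1, one may ask whether negative step sizes help. We show that, without inertia, they do not. In this section $z(k)$ denotes the $k$th coordinate of $z\in\ell^2$, and $\{e_k\}$ is the standard basis.

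**Theorem 5.1** *There are a Lipschitz convex function $c$ on $\ell^2$ and a convex function $F$ on $\ell^2$ with Lipschitz gradient, both zero at $0$ and positive elsewhere, with the following property. If*

$$z_{n+1}=z_n-\gamma_nd_n,\qquad \gamma_n\in\mathbb R,\qquad d_n\in\partial c(z_n)\cup\{\nabla F(z_n)\},$$

*then $\|z_n\|\ge(1-\varepsilon)\|z_0^+\|$ for all $n\ge0$.*

*Proof* We construct a convex function $\Phi$ whose subgradients are orthogonal to all the admissible directions. For $k\ge1$, put $\mu_k=2^{-k-1}\varepsilon$ and $\eta_k=e^{-\pi\mu_k/2}$, so that $\prod_k\eta_k\ge1-\varepsilon$. On $\mathbb R^2$, with Euclidean norm $|\cdot|$, define

$$\varphi_k(a,b)=\max_{0\le s\le\pi/2}e^{\mu_k(s-\pi/2)}(a\cos s+b\sin s),\qquad \psi_k(a,b)=\max_{0\le s\le\pi/2}e^{-s/\mu_k}(a\sin s-b\cos s).$$

Both functions are convex and 1-Lipschitz, and $\varphi_k$ is nondecreasing in each variable. The choices $s=\pi/2$ and $s=0$ give

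$$\psi_k(a,b)\ge\max\{e^{-\pi/(2\mu_k)}a,\,-b\}. \tag{5.1}$$

Moreover, $\psi_k(a,b)>0$ exactly when $a>0$ or $b<0$.

**Claim 1** Let $(a,b)=r(\cos\vartheta,\sin\vartheta)$ with $r>0$ and $\vartheta\in(-\pi,\pi/2)$. Let $s_*$ be the point of $[0,\pi/2]$ nearest to $\vartheta+\arctan\mu_k$. Then

$$\nabla\psi_k(a,b)=e^{-s_*/\mu_k}(\sin s_*,-\cos s_*). \tag{5.2}$$

If $a>0$, then $\nabla\varphi_k(a,b)$ exists and is orthogonal to this vector. Furthermore, for all $a\ge0$ and $b\in\mathbb R$,

$$\eta_k|(a,b^+)|\le\varphi_k(a,b)\le|(a,b^+)|,\qquad \varphi_k(a,b)=\begin{cases}b&\text{if } a\le\mu_kb,\\ \eta_ka&\text{if } b\le-\mu_ka.\end{cases} \tag{5.3}$$

Up to positive constants, the maximized expressions are $e^{\mu_ks}\cos(s-\vartheta)$ and $e^{-s/\mu_k}\sin(s-\vartheta)$. Where they are positive, their logarithmic derivatives are $\mu_k-\tan(s-\vartheta)$ and $\cot(s-\vartheta)-1/\mu_k$. Both are strictly decreasing and vanish at $s=\vartheta+\arctan\mu_k$. So in the stated ranges each maximum is attained only at $s_*$. This gives (5.2), and shows that $\nabla\varphi_k(a,b)$ is parallel to $(\cos s_*,\sin s_*)$.

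The two special values in (5.3) correspond to $s_*=\pi/2$ and $s_*=0$; they extend to $a=0$ by continuity. The lower bound follows by taking $s$ to be the polar angle of $(a,b^+)$. The upper bound is the Cauchy–Schwarz inequality. This proves the claim.

Now define

$$g_0(z)=-z(1),\qquad g_k(z)=\psi_k\big(z(k),z(k+1)\big),\qquad c(z)=\sup_{k\ge0}\omega_kg_k(z),$$

where

$$\omega_0=1,\qquad \omega_k=\frac{\mu_k^2\,e^{-\pi/(2\mu_k)}}{16k}\,\omega_{k-1}.$$

By (5.1), $c(z)\le0$ implies $z=0$. Call an index $k$ *nearly active* at $z\ne0$ if $\omega_kg_k(z)\ge c(z)/2$. There are finitely many such indices. Let $V(z)$ be the linear span of the corresponding gradients $\nabla g_k(z)$. By Lemma 2.3, $\partial c(z)\subseteq V(z)$.

Next, put

$$\Phi_0=0,\qquad \Phi_1(z)=z(1)^+,\qquad \Phi_{k+1}(z)=\varphi_k\big(\Phi_k(z),z(k+1)\big)\quad(k\ge1).$$

Each $\Phi_k$ is convex. By (5.3), $\Phi_k(z)$ lies between $\eta_1\cdots\eta_{k-1}$ and $1$ times the norm of $(z(1)^+,\dots,z(k)^+)$, and $\Phi_k/(\eta_1\cdots\eta_{k-1})$ is nondecreasing in $k$. Hence $\Phi=\lim_k\Phi_k$ exists, is convex and continuous, and satisfies

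$$(1-\varepsilon)\|z^+\|\le\Phi(z)\le\|z^+\|. \tag{5.4}$$

**Claim 2** If $k$ is nearly active at $z\ne0$ and $d=\nabla g_k(z)$, then $\Phi_{k+1}(z+td)=\Phi_{k+1}(z)+o(t)$ as $t\to0$.

If $k=0$, then $z(1)<0$ and $\Phi_1$ vanishes near $z$. Let $k\ge1$ and $r=|(z(k),z(k+1))|>0$. For $j<k$ we have $g_j(z)\le2r\omega_k/\omega_{k-1}$. By (5.1), this gives $z(j)\le\mu_k^2r/(8k)$ for $1\le j<k$. Using also the case $j=k-1$, we obtain

$$\Phi_{k-1}(z)\le\mu_k^2r/8,\qquad z(k)\ge-\mu_k^2r/8. \tag{5.5}$$

Suppose first that $z(k)\ge\mu_kr/4$. Then $\Phi_k$ coincides with the $k$th coordinate near $z$. This is clear for $k=1$. For $k\ge2$ it follows from (5.3), because $\Phi_{k-1}(z)<\mu_{k-1}z(k)$. Thus $\Phi_{k+1}(y)=\varphi_k(y(k),y(k+1))$ for $y$ near $z$, and the orthogonality in Claim 1 applies.

Suppose next that $z(k)<\mu_kr/4$. By (5.5), we have $|z(k)|<\mu_kr/4$, $|z(k+1)|>r/2$ and $\Phi_k(z)<\mu_kr/2$. So both $|z(k)|$ and $\Phi_k(z)$ are smaller than $\mu_k|z(k+1)|$. There are two cases.

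- If $z(k+1)>0$, then $s_*=\pi/2$ and $d$ is parallel to $e_k$. By (5.3), $\Phi_{k+1}(y)=y(k+1)$ for $y$ near $z$.
- If $z(k+1)<0$, then $s_*=0$ and $d$ is parallel to $e_{k+1}$. By (5.3), $\Phi_{k+1}=\eta_k\Phi_k$ near $z$.

In both cases $\Phi_{k+1}(z+td)$ is constant for small $|t|$.

**Claim 3** If $z\ne0$ and $d\in V(z)$, then $\Phi(z+d)\ge\Phi(z)$.

Let $k$ be nearly active at $z$. The vector $\nabla g_k(z)$ has no nonzero coordinate beyond $k+1$, and all $\varphi_j$ are 1-Lipschitz. Claim 2 therefore gives $\Phi(z+t\nabla g_k(z))=\Phi(z)+o(t)$. So every subgradient of $\Phi$ at $z$ is orthogonal to $V(z)$, and the subgradient inequality proves the claim.

**Claim 4** There is a convex function $F$ with Lipschitz gradient such that $F(0)=0$, $F\ge c^2/2$ and $\nabla F(z)\in V(z)$ for all $z\ne0$.

Let $Y_0,Y_1,\dots$ be independent random variables, uniformly distributed on $[1,2]$. Put

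$$F(z)=\tfrac12\,\mathbb E\Big[\big(\sup_{k\ge0}Y_k\omega_kg_k(z)\big)^2\Big].$$

Then $F$ is convex and $c^2/2\le F\le2c^2$. For $z\ne0$, the supremum is almost surely attained at a single index, and this index is nearly active. Differentiating under the expectation, we get

$$\nabla F(z)=\sum_{k\ge0}\omega_k\,\chi_k(z)\nabla g_k(z)\in V(z),\qquad \chi_k(z)=\mathbb E\,\Gamma\Big(\omega_kg_k(z)^+,\ \sup_{j\ne k}Y_j\omega_jg_j(z)\Big).$$

Here terms with $g_k(z)\le0$ are read as zero, and for $p,m\ge0$,

$$\Gamma(p,m)=p\int_1^2y^2\,\mathbf 1_{\{yp>m\}}\,dy.$$

The function $\Gamma$ equals $7p/3$ for $m\le p$, equals $(8p-m^3/p^2)/3$ for $p<m<2p$, and vanishes for $m\ge2p$. It is 8-Lipschitz in $p$ and 4-Lipschitz in $m$. Hence $\chi_k$ is 16-Lipschitz, and $0\le\chi_k\le3\omega_kg_k^+$.

On the open set $\{g_k>0\}$ we have $\|\nabla g_k\|\le1$. The gradient $\nabla g_0$ is constant. For $k\ge1$, formula (5.2) shows that the pointwise Lipschitz constant of $\nabla g_k$ is at most $2/(\mu_kr)$, where $r=|(z(k),z(k+1))|\ge g_k(z)$. So on $\{g_k>0\}$ the pointwise Lipschitz constant of $\chi_k\nabla g_k$ is at most $16+6\omega_k/\mu_k\le22$. This map is continuous on $\ell^2$ and vanishes off that set, so it is 22-Lipschitz. Since $\sum_k\omega_k\le2$, the gradient $\nabla F$ is Lipschitz.

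To finish the proof, we may assume $z_0^+\ne0$, so that $\Phi(z_0)>0$. By Claims 3 and 4 and induction, $z_n\ne0$ and $\Phi(z_{n+1})\ge\Phi(z_n)$ for all $n$. Now (5.4) gives $\|z_n\|\ge\Phi(z_n)\ge\Phi(z_0)\ge(1-\varepsilon)\|z_0^+\|$. □

**Corollary 5.1** *Consider the SEP with $H_1=\ell^2$, $H_2=H=\mathbb R$, $C=\{c\le0\}$, $Q=\{w\le0\}$, $A=0$ and $Bw=w$, where $c$ is given by Theorem 5.1. Run the relaxed algorithm [13, Algorithm 5] with arbitrary real step sizes. If $v_0$ has a positive coordinate, then the iterates stay at a positive distance from the unique solution $(0,0)$.*

*Proof* Each difference $v_n-v_{n+1}$ is a real multiple of an element of $\partial c(v_n)$, so Theorem 5.1 applies. □
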